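# The exact worst-case error of early-stopped Dai–Liao-type algorithms for least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugate gradient (CG) training is often stopped when the squared error reaches a prescribed goal. For linear least squares with exact line search, a goal set by the noise level ε gives the optimal error $O(\varepsilon^{2\nu/(2\nu+1)})$ for solutions of smoothness ν. We show that this guarantee cannot be extended to the hybrid Dai–Liao method hDL⁺ under the strong Wolfe conditions, however small the fixed tolerance. Let the Dai–Liao parameter be $t_k=\varpi\|y_k\|^2/s_k^Ty_k$ with $\varpi\ge1/2$. For every compact operator of infinite rank whose consecutive singular values have bounded ratios, the worst-case error has exact order $\varepsilon^{(2\nu-1)/(2\nu+1)}$, and the worst-case number of iterations has exact order $\varepsilon^{-2/(2\nu+1)}$. In particular, the worst-case error tends to zero with the noise if and only if $\nu>1/2$. The same holds for the Hager–Zhang and Dai–Kou formulas. A restart based on an angle test restores the optimal error.

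**Keywords:** Dai–Liao method; strong Wolfe line search; early stopping; discrepancy principle; lower bound

**Mathematics Subject Classification:** 65K05, 65J20, 90C30

## 1. Introduction

A model trained on noisy measurements should not fit them perfectly. A common precaution is to stop the optimizer when the mean squared error (MSE) reaches a given goal. The quality of the resulting model then depends on the path of the optimizer, since points with the same training error can lie at very different distances from the true parameters.

Recently, Mehamdia et al. [11] proposed the hybrid CG method hDL⁺ and used it to train neural networks with an MSE goal. Their theory gives sufficient descent and $\liminf\|\nabla f(x_k)\|=0$ under the strong Wolfe conditions, and they report good generalization. We ask how far this theory can be strengthened to a bound on the error of the stopped iterate. We treat the simplest case, a model that is linear in its weights.

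For the classical CG method this question is well understood. Nemirovskii [13] proved that stopping at the noise level gives errors of optimal order; see also [5, Chapter 7]. Blanchard and Krämer [1] obtained learning rates for kernel CG regression, and Hucker and Reiß [9] analyzed early stopping under statistical noise. These studies use the orthogonal polynomials generated by exact steps.

Other studies concern the loss of speed. Powell [14] showed that CG with a wrong initial direction converges only linearly on a quadratic, unless it terminates. Greenbaum [7] analyzed the delay caused by small perturbations of the recurrences. Das Gupta et al. [4] found that two nonlinear CG methods with exact line search are, in the worst case, no faster than steepest descent. These results do not estimate the propagated noise, and we know of no earlier such estimate for Dai–Liao-type formulas with Wolfe steps.

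We determine the worst-case error up to constant factors. Let ε be the noise level, let $R$ and ν describe the size and smoothness of the solution, and put

$$\Omega=(R/\varepsilon)^{2/(2\nu+1)}.$$

Under Assumptions 1 and 2 below, with $\varpi\ge1/2$ and $\varepsilon/R\to0$, the worst cases are as follows.

| Line search | Error at the stop | Iterations |
|---|---|---|
| Exact [5, 13] | $O(\varepsilon\sqrt\Omega)$ | $O(\sqrt\Omega)$ |
| Strong Wolfe, any fixed tolerance | $\Theta(\varepsilon\Omega)$ | $\Theta(\Omega)$ |

Section 2 formulates the problem, and Section 3 recalls the methods and their descent property. The upper bounds are proved in Section 4 and the matching lower bounds in Section 5. Section 6 concludes.

## 2. Least-squares training with an error goal

### 2.1. Training formulation

Let $A$ be a compact linear operator between real Hilbert spaces, for example a matrix. We write $x^Ty$ for inner products and $A^T$ for the adjoint. The problem is

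$$\min_x f(x)=\tfrac12\|Ax-b\|^2,\qquad x_0=0. \tag{2.1}$$

Put $r_k=Ax_k-b$ and $g_k=\nabla f(x_k)=A^Tr_k$.

**Assumption 1.** *We have $\|A\|=1$ and $\|b-Ax^\dagger\|\le\varepsilon$, where the true solution is $x^\dagger=(A^TA)^\nu w$ with $\nu>0$, $\|w\|\le R$ and $0<\varepsilon\le R$.*

The next assumption is needed only for the lower bounds. It covers polynomial and exponential decay of the singular values.

**Assumption 2.** *The operator $A^TA$ has infinitely many positive eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$, and $\lambda_i\le Q\lambda_{i+1}$ for some constant $Q$.*

### 2.2. Performance measures

Fix $\chi>1$. Training stops at the first index $K$ for which

$$\|r_K\|\le\chi\varepsilon. \tag{2.2}$$

This MSE goal is known as the discrepancy principle. For fixed $A$, ν and $R$, let $\mathcal E(\varepsilon)$ and $\mathcal K(\varepsilon)$ be the suprema of $\|x_K-x^\dagger\|$ and of $K$. They are taken over all $x^\dagger$ and $b$ satisfying Assumption 1 and over all step sizes allowed by the algorithm.

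## 3. Conjugate gradient methods

### 3.1. The formulas and the algorithm

A CG method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{3.1}$$

We use the notation

$$s_k=\alpha_kd_k,\quad y_k=g_{k+1}-g_k,\quad \gamma_k=-g_k^Td_k,\quad e_k=\frac{g_{k+1}^Td_k}{\gamma_k},\quad \Delta_k=\|r_k\|^2-\|r_{k+1}\|^2.$$

Thus $e_k$ is the signed relative error of the line search. For problem (2.1),

$$\alpha_k=\frac{(1+e_k)\gamma_k}{\|Ad_k\|^2},\qquad d_k^Ty_k=(1+e_k)\gamma_k,\qquad \Delta_k=(1-e_k)\alpha_k\gamma_k=\frac{1-e_k}{1+e_k}\|As_k\|^2. \tag{3.2}$$

Fix $0<\delta<1/2$ and $\delta<\sigma<1$. The strong Wolfe conditions are $f(x_{k+1})\le f(x_k)-\delta\alpha_k\gamma_k$ and $|g_{k+1}^Td_k|\le\sigma\gamma_k$. By (3.2), they are equivalent to

$$e_k\le1-2\delta,\qquad |e_k|\le\sigma. \tag{3.3}$$

Dai and Liao [3] introduced the parameter

$$\beta_k^{DL}=\frac{g_{k+1}^Ty_k-t_kg_{k+1}^Ts_k}{d_k^Ty_k}. \tag{3.4}$$

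Throughout, we take $t_k=\varpi\|y_k\|^2/s_k^Ty_k$ with a constant $\varpi>1/4$, so that

$$t_kg_{k+1}^Ts_k=\frac{\varpi e_k}{1+e_k}\|y_k\|^2. \tag{3.5}$$

Then (3.4) is the formula of Hager and Zhang [8] for $\varpi=2$ and that of Dai and Kou [2] for $\varpi=1$.

To define hDL⁺, fix $\mu\ge0$ and $\varsigma\ge1$, let $\phi_k$ be the angle between $g_k$ and $g_{k+1}$, and put

$$N_k=\max\{\|g_k\|^2,d_k^Ty_k\}+\mu|g_{k+1}^Td_k|,\qquad 
\beta_k^*=\frac{(1-|e_k|)\,(1-\max\{\cos\phi_k,0\}^2)}{1+\varsigma\min\{\cos\phi_k,0\}^2}\,\frac{\|g_{k+1}\|^2}{N_k}.$$

The parameter of [11, (4.1)] is

$$\beta_k^{hDL^+}=\begin{cases}\beta_k^*-\dfrac{t_kg_{k+1}^Ts_k}{N_k},&\text{if } e_k\le0\text{ or }d_k^Ty_k\le\|g_k\|^2,\\[3mm] \dfrac{\max\{g_{k+1}^Ty_k,0\}-t_kg_{k+1}^Ts_k}{d_k^Ty_k},&\text{otherwise.}\end{cases} \tag{3.6}$$

The value $\varpi=1$ gives the $t_k$ used in [11, Section 6.3].

**Algorithm 1: The hDL⁺ or DL algorithm with an error goal**

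- **Step 0:** Select formula (3.4) or (3.6). Set $x_0=0$, $d_0=-g_0$ and $k=0$.
- **Step 1:** If $\|r_k\|\le\chi\varepsilon$, stop.
- **Step 2:** If $k\ge1$, compute $\beta_{k-1}$ by the selected formula and $d_k$ by (3.1).
- **Step 3:** Take any step satisfying (3.3), increase $k$ by one, and return to Step 1.

If every $e_k$ is zero, both formulas give the classical CG method.

### 3.2. The sufficient descent property

The next lemma is [11, Theorem 4.1] for hDL⁺ and goes back to [8] for DL. We include the short proof.

**Lemma 3.1.** *Algorithm 1 satisfies $\gamma_k\ge\left(1-\frac1{4\varpi}\right)\|g_k\|^2$.*

*Proof.* The claim holds for $k=0$. Since $\gamma_{k+1}=\|g_{k+1}\|^2-\beta_ke_k\gamma_k$, it suffices to show inductively that $\beta_ke_k\gamma_k\le\|g_{k+1}\|^2/(4\varpi)$.

Consider the first branch of (3.6). If $e_k\le0$, then $\beta_k\ge0$. If $e_k>0$, then $\beta_k\le\|g_{k+1}\|^2/\|g_k\|^2$ and $e_k\gamma_k\le\|g_k\|^2-\gamma_k\le\|g_k\|^2/(4\varpi)$. The bound follows in both cases.

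For the second branch and for (3.4), put $Y=|e_k|\|y_k\|/(1+e_k)$. Then $\beta_ke_k\gamma_k\le\|g_{k+1}\|Y-\varpi Y^2\le\|g_{k+1}\|^2/(4\varpi)$. □

We also need a quantitative form of Property (\*) of Gilbert and Nocedal [6].

**Lemma 3.2.** *There is a constant $C=C(\sigma,\varpi)$ such that*

$$\|d_{k+1}\|\le\tfrac12\exp\big(C\|y_k\|^2/\|g_k\|^2\big)\,\|d_k\|.$$

*Proof.* Put $v=\|y_k\|/\|g_k\|$, so that $\|g_{k+1}\|\le(1+v)\|g_k\|$. If $\cos\phi_k\ge0$, then $\|g_{k+1}\|\sin\phi_k\le\|y_k\|$. Otherwise $\|g_{k+1}\|\le\|y_k\|$. Hence $0\le\beta_k^*\le v^2$.

Lemma 3.1 and (3.2) give $d_k^Ty_k\ge c\|g_k\|^2$ with $c=c(\sigma,\varpi)>0$. Together with (3.5), this yields $|\beta_k|\le C_1v(1+v)$ for both formulas. It also yields $\|g_k\|\le v\|d_k\|/c$. Therefore $\|d_{k+1}\|\le C_2v(1+v)\|d_k\|$. Finally, $2C_2v(1+v)\le1+(C_2^2+2C_2)v^2$. □

## 4. Upper bounds

In this section Assumption 1 holds and $\varpi\ge1/2$, so that $\gamma_k\ge\frac12\|g_k\|^2$. The positive constants $c$ and $C$ depend only on $\nu,\chi,\sigma,\varpi$.

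Superscripts denote coordinates in the singular bases of $A$. Thus $r^i=\sqrt{\lambda_i}\,x^i-b^i$ and $g^i=\sqrt{\lambda_i}\,r^i$. One extra index, with $\lambda_i=0$, carries the part of $b$ orthogonal to the range of $A$. The corresponding coordinates of $x_k$, $g_k$ and $d_k$ are zero.

For $\theta>0$, let $P=P_\theta$ be the projection onto the coordinates with $\lambda_i\le\theta$. Assumption 1 gives

$$\|Pb\|\le\varepsilon+\theta^{\nu+1/2}R. \tag{4.1}$$

Put $u_k=d_k/\|d_k\|$. The following lemma replaces the orthogonality relations of exact CG. The function $E$ in its proof is, up to normalization, a partial sum of the Uhlenbeck integrals of the geodesic flow on an ellipsoid; see Moser [12].

**Lemma 4.1.** *For every $\theta>0$,*

$$\|Pr_k\|^2+\sum_{j<k}\Delta_j\|Pu_j\|^2\le\|Pb\|^2. \tag{4.2}$$

*Moreover, $\|r_k\|\,\|Pu_k\|\le\|Pb\|$ whenever $u_k$ is defined.*

*Proof.* For a point $x$ with residual $r$ and gradient $g$, and for a unit vector $u$, define

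$$E(x,u)=\|Pr\|^2+\sum_{\lambda_i\le\theta<\lambda_j}\frac{(g^ju^i-g^iu^j)^2}{\lambda_j-\lambda_i}.$$

Only finitely many $\lambda_j$ exceed θ, so the sum converges.

As $x$ moves with velocity $u$, the derivative of $g^ju^i-g^iu^j$ is $(\lambda_j-\lambda_i)u^iu^j$. Hence the derivative of $E$ is

$$2(Pg)^Tu+2\|Pu\|^2(g-Pg)^Tu-2(1-\|Pu\|^2)(Pg)^Tu=2\|Pu\|^2g^Tu.$$

Integration gives $E(x_{k+1},u_k)=E(x_k,u_k)-\Delta_k\|Pu_k\|^2$.

Replacing $u_k$ by $u_{k+1}$ at the point $x_{k+1}$ multiplies the sum in $E$ by $\beta_k^2\|d_k\|^2/\|d_{k+1}\|^2$. This factor is at most one, because

$$\beta_k^2\|d_k\|^2=\|d_{k+1}+g_{k+1}\|^2=\|d_{k+1}\|^2-2\gamma_{k+1}+\|g_{k+1}\|^2\le\|d_{k+1}\|^2.$$

Since $u_0$ is parallel to $g_0$, we have $E(x_0,u_0)=\|Pb\|^2$. This proves (4.2), and also $E(x_k,u_k)\le\|Pb\|^2$.

For the last claim, use the identity

$$(g^ju^i-g^iu^j)^2=(\lambda_j-\lambda_i)\big[(r^ju^i)^2-(r^iu^j)^2\big]+\big(\sqrt{\lambda_j}\,r^iu^j-\sqrt{\lambda_i}\,r^ju^i\big)^2.$$

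Dropping the last square and summing, we obtain

$$E\ge\|Pr\|^2+\|r-Pr\|^2\|Pu\|^2-\|Pr\|^2(1-\|Pu\|^2)=\|r\|^2\|Pu\|^2.\qquad\square$$

**Lemma 4.2.** *If $\|r_k\|>\chi\varepsilon$, then*

$$\|g_k\|^2\ge\frac{c\,\varepsilon^2}{\Omega},\qquad \|Au_k\|^2\ge\frac c\Omega,\qquad \sum_{j\le k}\frac{\Delta_j}{\|g_j\|^2}\le C\Omega.$$

*In particular, Algorithm 1 is well defined until it stops.*

*Proof.* Put $m=1/(2\nu+1)$ and $F_j=\|r_j\|^2$. Choose θ so that $\theta^{\nu+1/2}R=\frac{\chi-1}{2\chi}\|r_k\|$. Then $\theta\ge c(F_k/R^2)^m\ge c/\Omega$, and (4.1) gives $\|Pb\|\le\frac{\chi+1}{2\chi}\|r_k\|$.

By Lemma 4.1, both $\|Pr_k\|/\|r_k\|$ and $\|Pu_k\|$ are at most $\frac{\chi+1}{2\chi}<1$. Consequently,

$$\|g_k\|^2\ge\theta\|r_k-Pr_k\|^2\ge cR^{-2m}F_k^{1+m},\qquad \|Au_k\|^2\ge\theta(1-\|Pu_k\|^2)\ge c/\Omega.$$

The first estimate also holds at all earlier indices. Therefore

$$\sum_{j\le k}\frac{\Delta_j}{\|g_j\|^2}\le CR^{2m}\sum_{j\le k}\frac{F_j-F_{j+1}}{F_j^{1+m}}\le CR^{2m}\Big(F_k^{-m}+\int_{F_k}^\infty F^{-1-m}\,dF\Big)\le C\Omega.\qquad\square$$

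**Theorem 4.1.** *Under Assumption 1 and with $\varpi\ge1/2$, every run of Algorithm 1 stops, and*

$$K\le C\Omega,\qquad \|x_K-x^\dagger\|\le C\varepsilon\Omega.$$

*Proof.* Suppose that $\|r_k\|>\chi\varepsilon$. By (3.2), $\|y_j\|^2\le\|As_j\|^2\le C\Delta_j$. Also $\|d_0\|\le\|b\|\le2R$. Lemmas 3.2 and 4.2 give

$$c\,\varepsilon\,\Omega^{-1/2}\le\tfrac12\|g_k\|\le\|d_k\|\le2^{1-k}\exp(C\Omega)\,R.$$

Since $R/\varepsilon=\Omega^{\nu+1/2}$ and $\Omega\ge1$, we obtain $k\le C\Omega$. This proves the first claim.

Now take $\theta=1/\Omega$. Then $\|Pb\|\le2\varepsilon$ and $\|Px^\dagger\|\le\theta^\nu R=\varepsilon\sqrt\Omega$. By (2.2),

$$\|(I-P)(x_K-x^\dagger)\|\le\sqrt\Omega\,\|A(x_K-x^\dagger)\|\le(\chi+1)\varepsilon\sqrt\Omega.$$

Furthermore, $\|Px_K\|\le\sum_{k<K}\|s_k\|\|Pu_k\|$. The Cauchy–Schwarz inequality and (4.2) now yield

$$\|x_K-x^\dagger\|\le(\chi+2)\varepsilon\sqrt\Omega+2\varepsilon\Big(\sum_{k<K}\frac{\|s_k\|^2}{\Delta_k}\Big)^{1/2}. \tag{4.3}$$

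Each term of the sum is at most $C/\|Au_k\|^2\le C\Omega$, and there are at most $C\Omega$ terms. □

**Corollary 4.1.** *Under the same hypotheses, fix $c_1\in(0,1]$ and replace $d_k$ by $-g_k$ whenever $\gamma_k<c_1\|g_k\|\|d_k\|$. Then $\|x_K-x^\dagger\|\le Cc_1^{-1}\varepsilon\sqrt\Omega$.*

*Proof.* The preceding proofs remain valid when some $\beta_k$ are replaced by zero. By (3.2), we now have $\Delta_k\ge(1-\sigma)c_1\|s_k\|\|g_k\|$. Hence the sum in (4.3) is at most $Cc_1^{-2}\sum_{k<K}\Delta_k/\|g_k\|^2\le Cc_1^{-2}\Omega$. □

## 5. Lower bounds

### 5.1. A problem in four variables

The example has two signal coordinates, one noise coordinate with a very small eigenvalue, and one coordinate with a very large eigenvalue. The last coordinate makes every second gradient large, so that tiny line search errors can steer the method. We use this to keep the search direction long while the residual stays above the goal. The momentum accumulated in the meantime fits the noise.

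Let $a>0$ be small, $0<h\le a^2$, and

$$H=\operatorname{diag}(B,\Lambda),\qquad B=\operatorname{diag}(1,\lambda',\lambda),\qquad \Lambda=a^{-3}h^{-2},$$

where $2\le\lambda'\le2Q$ and $0<\lambda\le a^2$. For $0<\zeta\le1/10$, consider the function $\frac12\|H^{1/2}x-b^\circ\|^2$ with

$$x^\circ=(1,\,1/\lambda',\,0,\,a^2h/\Lambda),\qquad b^\circ=H^{1/2}x^\circ+(0,0,\zeta,0). \tag{5.1}$$

Then $d_0=-g_0=(1,1,\sqrt\lambda\,\zeta,a^2h)$ and $\|r_0\|^2\le2$. The stopping test is ignored until Theorem 5.1.

Write $g_k=(\bar g_k,\xi_k)$ and $d_k=(\bar d_k,\eta_k)$ with $\bar g_k,\bar d_k\in\mathbb R^3$. Constants in $O(\cdot)$ depend only on $Q,\varpi,\mu,\varsigma$. The number $a$ is sufficiently small in terms of these and of $\delta,\sigma$. We specify each step through its error $e_k$. All errors will be $O(a^3)$, so (3.3) will hold.

Number two consecutive steps 0 and 1. From $g_1=-d_1+\beta_0d_0$ and $g_2=g_1+\alpha_1Hd_1$ we get

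$$g_2^Tg_1=-e_1\gamma_1+\beta_0e_0\gamma_0+\beta_0\frac{\alpha_1}{\alpha_0}\,d_1^Ty_0, \tag{5.2}$$

$$d_2=-g_2-\beta_1g_1+\beta_0\beta_1d_0. \tag{5.3}$$

To treat both formulas together, we describe $(e_0,e_1)$ by the coordinates

$$U=\begin{cases}\varpi e_1&\text{for hDL}^+,\\ e_0-e_1+\varpi e_1&\text{for DL},\end{cases}\qquad V=U-(e_0-e_1).$$

In both cases the linear map $(e_0,e_1)\mapsto(U,V)$ is invertible.

The errors will be chosen by the Poincaré–Miranda theorem [10]. It states that two continuous functions on a square have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair.

Call an index $k$ **regular** if

$$\|\bar d_k\|=1/h,\qquad|\eta_k|=a^2,\qquad|\xi_k|\le a^{3/4},\qquad\big|\gamma_k/\|g_k\|^2-1\big|\le a^{3/2}.$$

For hDL⁺ we require in addition that $\gamma_k\ge(1-a^{13/4})\|g_k\|^2$.

### 5.2. Reaching and preserving regularity

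**Lemma 5.1.** *The first two steps can be chosen so that the index 2 is regular, $\|r_2\|^2\ge1/10$, and*

$$\beta_0,\beta_1>0,\qquad\alpha_0+\alpha_1(1+\beta_0)=O(1),\qquad\beta_1(1+\beta_0)=O(1/h).$$

*Proof.* Put $G=\|\bar g_0\|^2=2+O(a^2)$ and $\kappa=\bar g_0^TB\bar g_0=1+\lambda'+O(a^2)$. Take

$$(U,V)=\kappa^2G^{-3/2}a^2h\,(-p,q),\qquad|p-1|\le\tfrac1{10},\quad|q|\le\tfrac1{10}.$$

Then $e_0,e_1=O(a^2h)$. For hDL⁺, the errors $e_1=U/\varpi$ and $e_0=(1+\varpi)e_1-V$ are negative, so both updates use the first branch. Hence all quantities below are continuous in $(p,q)$.

*First step.* Since $d_0^THd_0=\kappa+a$,

$$\alpha_0=\frac G\kappa(1+O(a)),\qquad\xi_1=\frac{G}{\kappa ah}(1+O(a)),\qquad\bar g_1=O(1).$$

We have $\gamma_0=\|g_0\|^2$ and $g_1^Tg_0=-e_0\gamma_0$. Substitution in either formula shows that $\|g_1\|^2$, $\beta_0\gamma_0$ and $\gamma_1$ all equal $\xi_1^2(1+O(a^2h))$. It follows that

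$$d_1^Ty_0=-\|g_1\|^2-e_0\gamma_0+(1+e_0)\beta_0\gamma_0=O(1/h).$$

*Second step.* We have $\eta_1=-\xi_1+\beta_0a^2h=-\xi_1(1+O(a))$. Since $d_1^THd_1\ge\Lambda\eta_1^2$, this gives $\alpha_1\le2/\Lambda$. Thus $\alpha_1\beta_0=O(a)$ and $\bar g_2=\bar g_1+O(a)$. By (5.2),

$$g_2^Tg_1=\xi_1^2(e_0-e_1)+O(a/h),\qquad\text{so}\qquad\xi_2=\xi_1(e_0-e_1)+O(a^2)=O(a).$$

In particular, $\|g_2\|^2/\|g_1\|^2=O(a^2h^2)$. The quantities $\|y_1\|^2$, $d_1^Ty_1$ and $N_1$ all equal $\xi_1^2(1+O(a^2h))$. Therefore both formulas give

$$\beta_1=-U+O(a^3h)>0,\qquad\beta_0\beta_1=\frac{p+O(a)}{h\sqrt G}.$$

*Choice of the errors.* By (5.3),

$$h\|\bar d_2\|=p+O(a),\qquad\eta_2=\xi_1V+O(a^2)=\frac{a\kappa}{\sqrt G}\,(q+O(a)).$$

The Poincaré–Miranda theorem provides $(p,q)$ with $h\|\bar d_2\|=1$ and $\eta_2=a^2$.

The first coordinate of $g_2$, which is also that of $r_2$, equals $\alpha_0-1+O(a)\le-\frac13+O(a)$. Hence $\|g_2\|^2\ge1/10$ and $\|r_2\|^2\ge1/10$. Finally, $\gamma_2-\|g_2\|^2=-\beta_1e_1\gamma_1=O(a^2)$, and this difference is positive for hDL⁺. So the index 2 is regular. □

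**Lemma 5.2.** *Let $k$ be regular, and suppose that*

$$1/25\le\|\bar g_k\|^2\le4Q,\qquad h^2\,\bar d_k^TB\bar d_k\ge1/2. \tag{5.4}$$

*Then the next two steps can be chosen so that $k+2$ is regular and*

$$\begin{gathered}\beta_k>0,\qquad0<\beta_{k+1}\le1,\qquad|\beta_k\beta_{k+1}-1|\le C_0h^2,\\ \alpha_k\ge h^2/C_0,\qquad\alpha_k+\alpha_{k+1}(1+\beta_k)\le C_0h^2,\qquad\Delta_k+\Delta_{k+1}\le C_0h^2,\end{gathered} \tag{5.5}$$

*where $C_0$ depends only on $Q,\varpi,\mu,\varsigma$.*

*Proof.* Renumber $k$ as 0. By symmetry in the last coordinate, assume that $\eta_0=a^2$. Put $G=\|\bar g_0\|^2$ and $\kappa=h^2\bar d_0^TB\bar d_0\in[1/2,2Q]$. Take

$$(U,V)=\frac{\kappa a^3}{G}\,(p,q),\qquad|p|\le\tfrac1{10},\quad|q+2|\le\tfrac1{10}.$$

For hDL⁺, the inequality $\varpi>1/4$ implies

$$e_0\ge\kappa a^3/G,\qquad e_1\le e_0/2. \tag{5.6}$$

*First step.* Regularity gives $\gamma_0=G(1+O(a^{3/2}))$ and $d_0^THd_0=(\kappa+a)/h^2$. Hence

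$$\alpha_0=\frac{Gh^2}\kappa(1+O(a)),\qquad\bar g_1=\bar g_0+O(h),\qquad\xi_1=\frac G{\kappa a}(1+O(a)).$$

Thus $\|g_1\|^2=\xi_1^2(1+O(a^2))$, while $g_1^Ty_0$ and $\|y_0\|^2$ equal $\xi_1^2(1+O(a^{7/4}))$.

For hDL⁺, (5.6) gives $e_0>0$ and $d_0^Ty_0\ge(1+e_0)(1-a^{13/4})\|g_0\|^2>\|g_0\|^2$. So the second branch is used, and $\beta_0=\beta_0^{DL}$ for both methods. Consequently,

$$\beta_0=\frac{\xi_1^2}G(1+O(a^{3/2})),\qquad d_1^Ty_0=-\frac{\varpi e_0}{1+e_0}\|y_0\|^2=O(a),\qquad\gamma_1=\|g_1\|^2\big(1-e_0+O(a^{9/2})\big).$$

*Second step.* Again $\eta_1=-\xi_1(1+O(a))$, so $\alpha_1\le2/\Lambda=2a^3h^2$ and $\bar g_2=\bar g_1+O(ah)$. By (5.2),

$$g_2^Tg_1=\xi_1^2(e_0-e_1)+O(a^2)=O(a).$$

Since $\bar g_2^T\bar g_1=G+O(h)$ and $h\le a^2$, we obtain

$$\xi_1\xi_2=-G+\xi_1^2(e_0-e_1)+O(a^2). \tag{5.7}$$

It follows that $\xi_2=O(a)$, $\|g_2\|^2=G+O(a^2)$ and $\cos\phi_1=O(a^2)$. Moreover, $\|y_1\|^2$, $d_1^Ty_1$ and $N_1$ all equal $\xi_1^2(1+O(a^2))$.

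For hDL⁺, (5.6) gives $d_1^Ty_1=(1+e_1)\gamma_1<\|g_1\|^2$, so the first branch is used. For both methods we conclude that

$$\xi_1^2\beta_1=G-\xi_1^2U+O(a^2),\qquad\beta_0\beta_1=1-\frac{ap}\kappa+O(a^{3/2}). \tag{5.8}$$

*Choice of the errors.* By (5.3), (5.7) and (5.8), we have $h\|\bar d_2\|=\beta_0\beta_1+O(h)$ and $\eta_2=a^2+\xi_1V+O(a^3)$. That is,

$$\frac\kappa a\big(1-h\|\bar d_2\|\big)=p+O(a^{1/2}),\qquad\frac{\eta_2}{a^2}+1=q+2+O(a).$$

The left sides are continuous, because the branches do not change on the square. By the Poincaré–Miranda theorem they have a common zero. At this zero, $\|\bar d_2\|=1/h$, $\eta_2=-a^2$ and $p=O(a^{1/2})$. Furthermore,

$$\gamma_2/\|g_2\|^2-1=-\beta_1e_1\gamma_1/\|g_2\|^2=O(|e_1|).$$

This is $O(a^3)$ for DL, and it is $O(a^{7/2})$ for hDL⁺, where $e_1=U/\varpi$. Hence the index 2 is regular.

*Proof of (5.5).* We have $\bar d_0^T\bar g_0=-\gamma_0-\xi_0\eta_0=O(1)$. Since $\bar g_1$ and $\bar g_2$ differ from $\bar g_0$ by $O(h)$, the products $\bar d_0^T\bar g_1$ and $\bar d_0^T\bar g_2$ are also $O(1)$. Taking squared norms in the first three coordinates of (5.3) gives

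$$h^{-2}=(\beta_0\beta_1)^2h^{-2}+O(1).$$

Thus $\beta_0\beta_1=1+O(h^2)$. The other bounds follow from the estimates above and $\Delta_i=(1-e_i)\alpha_i\gamma_i$. □

### 5.3. The accumulation of noise

From now on, $a$ is fixed.

**Lemma 5.3.** *There are constants $M,c>0$ and $0<\zeta\le\min\{1/10,1/(4\chi)\}$ with the following property. If $h$ is sufficiently small and $Mh^2\le\lambda\le QMh^2$, then problem (5.1) has a strong Wolfe run and an index $K\ge c/h^2$ such that $\|r_K\|\ge1/4$ and the third coordinate of $x_K$ is at least $c/h$.*

*Proof.* Write the third coordinates of $x_k$ and $d_k$ as $\zeta v_k/\sqrt\lambda$ and $\sqrt\lambda\,\zeta w_k$. Thus $v_k$ is the fraction of the noise that has been fitted, and

$$v_0=0,\quad w_0=1,\qquad v_{k+1}=v_k+\lambda\alpha_kw_k,\qquad w_{k+1}=1-v_{k+1}+\beta_kw_k.$$

After the two steps of Lemma 5.1, we have $0<v_2=O(\lambda)$ and $0<w_2=O(1/h)$.

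Put $c_0=1/(30C_0)$ and $J=\lfloor c_0/h^2\rfloor$. During at most $J$ applications of Lemma 5.2, every product of consecutive factors $\beta_{2j}\beta_{2j+1}$ lies in $[1/2,2]$. Also, $\|r_k\|^2\ge\frac1{10}-\frac1{30}>\frac1{16}$. Set $M=32C_0/c_0^2$, and take ζ so small that also $5c_0\sqrt{QM}\,\zeta\le1/2$.

We show by induction that, as long as $1\le j\le J$ and $v_{2j}\le1/2$, we have

$$(j-1)/8\le w_{2j}\le2w_2+4(j-1)\le5c_0/h^2, \tag{5.9}$$

and Lemma 5.2 applies at $k=2j$. For small $h$, (5.9) holds when $j=1$.

Assume (5.9). The third coordinate of the unit vector $h\bar d_k$ is at most $5c_0\sqrt{QM}\,\zeta\le1/2$, so $h^2\bar d_k^TB\bar d_k\ge3/4$. The third coordinate of $r_k$ has modulus at most ζ. Hence

$$\frac1{25}\le\frac1{16}-\zeta^2-\frac{\xi_k^2}\Lambda\le\|\bar g_k\|^2\le2Q\|r_0\|^2\le4Q.$$

This is (5.4), and we take the two steps of Lemma 5.2. By (5.5) and (5.9), $v$ increases in each of them, and

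$$\frac{\lambda h^2(j-1)}{8C_0}\le v_{k+2}-v_k\le5c_0C_0\lambda. \tag{5.10}$$

In particular, $v_{k+2}\le3/4$ for small $h$. Therefore

$$w_{k+2}-\beta_k\beta_{k+1}w_k=(1-v_{k+2})+\beta_{k+1}(1-v_{k+1})\in[1/4,2].$$

Unrolling this recurrence and using the bound on the products gives (5.9) at the next index.

If $v_{2j}\le1/2$ held for all $j\le J$, then (5.10) would give $v_{2J+2}\ge Mh^4J(J-1)/(16C_0)\ge1$. This contradicts $v_{2J+2}\le3/4$. So there is a first even index $K\le2J$ with $v_K>1/2$.

The upper bound in (5.10) gives $K\ge c/h^2$. The third coordinate of $x_K$ exceeds $\zeta/(2\sqrt\lambda)\ge c/h$. □

We now place this example inside an arbitrary operator satisfying Assumption 2.

**Theorem 5.1.** *Let $A$ satisfy Assumption 2. Let $\nu>0$, $\chi>1$, $\varpi>1/4$, $\mu\ge0$, $\varsigma\ge1$, $0<\delta<1/2$ and $\delta<\sigma<1$. There is $c>0$, depending only on these parameters and on $Q$, such that for both versions of Algorithm 1 and all sufficiently small $\varepsilon/R$,*

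$$\mathcal E(\varepsilon)\ge c\,\varepsilon\Omega,\qquad\mathcal K(\varepsilon)\ge c\,\Omega.$$

*Proof.* By Assumption 2, every interval $[\theta,Q\theta]\subset(0,1]$ contains an eigenvalue of $A^TA$. Choose an eigenvalue $1/\Lambda$ in this interval for $\theta=(8\chi\varepsilon/R)^{2/(2\nu+1)}$. Then $\Lambda\ge c\,\Omega$. Define $h$ by $\Lambda=a^{-3}h^{-2}$, so that $h\to0$ as $\varepsilon/R\to0$.

Next choose eigenvalues $\lambda'/\Lambda$ and $\lambda/\Lambda$ with $\lambda'\in[2,2Q]$ and $\lambda\in[Mh^2,QMh^2]$. On singular vectors belonging to $1/\Lambda$, $\lambda'/\Lambda$, $\lambda/\Lambda$ and $1$, the operator $A$ acts as $\Lambda^{-1/2}H^{1/2}$.

Take the run of Lemma 5.3, and let $\varrho\in[1/4,\sqrt2]$ be its residual norm at the index $K$. In these four coordinates, put

$$L=\chi\varepsilon\sqrt\Lambda/\varrho,\qquad x^\dagger=Lx^\circ,\qquad b=L\Lambda^{-1/2}b^\circ.$$

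Assumption 1 holds, because the third coordinate of $x^\circ$ is zero and so

$$\|b-Ax^\dagger\|=\chi\varepsilon\zeta/\varrho\le\varepsilon,\qquad\|(A^TA)^{-\nu}x^\dagger\|\le2L\Lambda^\nu\le8\chi\varepsilon\Lambda^{\nu+1/2}\le R.$$

Rescaling the variables and the objective changes neither the errors $e_k$ nor, by (3.5), the parameters $\beta_k$. Hence the iterates of Lemma 5.3, multiplied by $L$, form a run of Algorithm 1.

The residual norm of this run decreases strictly and equals $\chi\varepsilon$ at the index $K$. So the run stops exactly there, and $K\ge c/h^2=ca^3\Lambda$. The error in the third coordinate alone is at least

$$cL/h=c\chi a^{3/2}\varepsilon\Lambda/\varrho.$$

Since $a$ is fixed and $\Lambda\ge c\,\Omega$, both claims follow. □

All $\beta_k$ in this run are positive, so truncating negative values does not remove the example. The run uses only four singular vectors. Thus, for each small noise level, a $4\times4$ matrix already attains the lower bounds.

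Theorems 4.1 and 5.1 together give the main result.

**Theorem 5.2.** *Under the hypotheses of Theorem 5.1, let $\varpi\ge1/2$. Then, for both versions of Algorithm 1, as $\varepsilon/R\to0$,*

$$\mathcal E(\varepsilon)=\Theta\Big(R^{\frac2{2\nu+1}}\,\varepsilon^{\frac{2\nu-1}{2\nu+1}}\Big),\qquad\mathcal K(\varepsilon)=\Theta\Big((R/\varepsilon)^{\frac2{2\nu+1}}\Big).$$

*For fixed $R$, the worst-case error tends to zero if $\nu>1/2$, stays between two positive constants if $\nu=1/2$, and tends to infinity if $\nu<1/2$.*

## 6. Conclusions

We determined how accurate hDL⁺ can be guaranteed to be when it is stopped at an MSE goal on a linear least-squares problem. With exact steps its error is $O(\varepsilon\sqrt\Omega)$. With strong Wolfe steps of any fixed tolerance, $\varpi\ge1/2$ and Assumption 2, the best possible bound is $O(\varepsilon\Omega)$. The Hager–Zhang and Dai–Kou formulas lose the same factor, and an angle test restores the optimal error.

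These are worst-case results over all admissible steps, and they do not describe the typical behavior of a particular line search routine. For $1/4<\varpi<1/2$ only the lower bounds are proved. The exact order in that range, and the sharp dependence on σ, remain open.
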